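# Siamese Weight Space Alignment Attains the Optimal Loss Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep-Align aligns two networks in one shot. It embeds the neurons of each network separately and solves one linear assignment problem per layer. We show that this design, given random input features, can compete with the best of all permutations, as measured by the loss barrier. For spectrally bounded MLPs, it can come within any ε of the optimal barrier on every pair of networks. If the activation function is bounded, the embedding dimension does not depend on the width. For ReLU, a dimension polynomial in the width is sufficient, and we prove that it is also necessary. For networks in the mean-field scaling, a single Deep-Align network, with fixed size and fixed weights, is near-optimal at all large widths. The main idea is to match neurons by the activations they would have in the merged network, which each encoder can guess and check without seeing the other network.

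## 1 Introduction

Averaging two trained networks usually works only after the neurons of one have been permuted to agree with the other. The quality of the permutation is measured by the *loss barrier* along the segment between the networks. Navon et al. (2024) proposed to learn the permutation. Their architecture, Deep-Align, maps every neuron to a vector in $\mathbb R^d$ and matches neurons by cosine similarity. It performs well with $d=128$, and their ablation shows that it needs to be trained on the loss along the segment, rather than only on the distance between weights.

Their theory shows that Deep-Align can simulate the activation matching heuristic and can undo an exact permutation of a generic network. This leaves open the basic question about the design:

> *Can neuron embeddings, computed without seeing the other network, yield a barrier as low as that of the best permutation? How large must they be?*

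There are reasons to expect a negative answer. The best permutation in one layer depends on both networks and on the permutations in all other layers. Nor can an encoder describe its network briefly. Even modulo permutations, covering the spectrally bounded networks of width $n$ takes $\exp(\Omega(n^2))$ balls.

We show that the answer is positive. Let $H\le\infty$ be the supremum of the absolute value of the activation function.

1. **Optimality.** Deep-Align with $(2+\min\{n,H\})^{O(1)}$ output channels is within ε of the optimal barrier on every pair of spectrally bounded networks (Theorem 5.1). This is a constant for sine or tanh networks, and a polynomial in $n$ for ReLU.
2. **Tightness.** For ReLU clipped at $H$, and for ReLU itself, any Siamese aligner needs $\min\{n,H\}^{\Omega(1)}$ channels, whatever its encoder (Theorem 5.2).
3. **One network for all widths.** In the mean-field scaling, the whole encoder, including its weights, can be chosen independently of the width (Theorem 5.3).

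Thus the required embedding dimension is governed by the range of magnitudes that an activation can take. We make no assumption on how the networks were trained, or that a low barrier exists.

### 1.1 Previous work

Entezari et al. (2022) conjectured that permutations remove the barrier between trained networks. Search heuristics were developed by Tatro et al. (2020), Ainsworth et al. (2023) and Guerrero Peña et al. (2023). Ferbach et al. (2024) prove that low barriers exist for certain wide networks. Lin et al. (2026) bound the barrier by an alignment residual. To our knowledge, no earlier guarantee compares a Siamese aligner with the best permutation for an arbitrary pair.

Dayan et al. (2026) prove that weight space networks are universal for a fixed input architecture in general position. This concerns a single input network, and does not say what can pass through the inner product that joins two encoders. Sverdlov et al. (2025) add non-Siamese layers to Deep-Align and report better alignments.

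We borrow several ideas. Describing a matrix by the input–output statistics it can realize is the idea behind local-global and action convergence (Hatami et al., 2014; Backhausz and Szegedy, 2022). Encoding priorities by geometric weights is classical (Beigel, 1994). Lemma 4.1 is in the spirit of Birgé (1987), and Lemma 3.1 follows the low-rank argument of Golowich et al. (2018). Theorem 5.3 uses sampling and regularity arguments of Goldreich et al. (1998), Frieze and Kannan (1999) and Drineas et al. (2006). The lower bound combines proofs of proximity (Ben-Sasson et al., 2006; Dinur, 2007) with a standard counting argument from communication complexity (cf. Paturi and Simon, 1986; Kremer et al., 1999).

## 2 Preliminaries

**MLPs and their symmetries.** A weight vector $v=[W_m,b_m]_{m\in[M]}$ with layer dimensions $d_0,\dots,d_M$ defines
$$x_0=x,\qquad x_m=\sigma(W_mx_{m-1}+b_m)\quad(m<M),\qquad f_v(x)=W_Mx_{M-1}+b_M .$$
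The activation $\sigma$ is 1-Lipschitz with $\sigma(0)=0$, and $H=\sup|\sigma|$. All hidden widths are at most $n$. For $g=(\pi_1,\dots,\pi_{M-1})$ in $G=S_{d_1}\times\dots\times S_{d_{M-1}}$, neuron $i$ in layer $m$ of the *relabeling* $g_\#v$ is neuron $\pi_m(i)$ of $v$.

**Spectrally bounded networks.** We write $|z|$ for the root mean square of a hidden vector, and for the Euclidean norm of an input or output vector. The induced operator norm is $\|W\|$. Let $\mathcal K(R)$ be the set of networks with
$$\|W_m\|\le R,\quad |b_m|\le R\quad(m\in[M]),\qquad \textstyle\sum_j|W_1e_j|^2\le R^2 .$$
This set is convex and $G$-invariant. The first conditions are the spectral scaling for feature learning (Yang et al., 2023). They allow full-rank hidden matrices, such as those at random initialization. For a fixed input dimension, the last condition follows from them after enlarging $R$. For ReLU, dividing the activations of hidden layer $m$ by $\sqrt{d_m}$ turns all these norms into ordinary Euclidean, spectral and Frobenius norms.

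**DWSNets.** A DWSNet (Navon et al., 2023) alternates $G$-equivariant affine layers with a pointwise nonlinearity, here ReLU. We use only the following operations:

- mixing channels;
- copying a neuron's channels to its incident weights;
- summing along a row, a column or a layer, and broadcasting the result;
- arbitrary linear maps on the unpermuted input and output indices.

**Constants.** Throughout, $C$ denotes constants depending only on $R,M,d_M$. The constants $C_\delta$ may also depend on an accuracy $\delta\in(0,1)$.

## 3 The barrier alignment problem and Siamese aligners

**The problem.** Fix a distribution of examples $(x,y)$ with $|x|\le1$, and a loss $\ell(\cdot,y)$ that is 1-Lipschitz. Subtracting $\ell(0,y)$ does not change barriers, so assume $\ell(0,y)=0$. With $\mathcal L(v)=\mathbb E\,\ell(f_v(x),y)$, define
$$B(v,v')=\max_{\lambda\in[0,1]}\big[\mathcal L(\lambda v+(1-\lambda)v')-\lambda\mathcal L(v)-(1-\lambda)\mathcal L(v')\big],$$
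$$\mathrm{OPT}(v,v')=\min_{g\in G}B(v,g_\#v').$$
An alignment $g$ is *ε-optimal* if $B(v,g_\#v')\le\mathrm{OPT}(v,v')+\varepsilon$.

**Siamese aligners.** An encoder with $d$ *output channels* maps $v$ and a random input $\xi$ to vectors $a_{m,i}(v,\xi)\in\mathbb R^d$ of norm at most one, one for each hidden neuron. For independent $\xi,\xi'$, the aligner chooses each $\pi_m$ to maximize $\sum_iQ_m(i,\pi_m(i))$, where
$$Q_m(i,j)=\langle a_{m,i}(v,\xi),\,a_{m,j}(v',\xi')\rangle .$$
We say that it is ε-optimal if *every* choice of maximizers is.

A *Deep-Align network* is a Siamese aligner whose encoder is a DWSNet followed by normalization, with $\xi$ supplied as extra input channels. These random features (cf. Abboud et al., 2021) are our only addition to the architecture of Navon et al. (2024). Their law is $G$-invariant, so both symmetries of that architecture hold in distribution.

**Finitely many tests.** Let $\Lambda=\lceil1/\delta\rceil$ and $\lambda_t=t/\Lambda$ for $0\le t\le\Lambda$. Given examples $(x^s,y^s)_{s\le N}$, which we call *probes*, a *test* is a pair $(\lambda_t,x^s)$. For a table $O$ of outputs, one per test, put
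$$L_t=\frac1N\sum_s\ell(O(t,s),y^s),\qquad \mathrm{val}(O)=\max_t\,[L_t-\lambda_tL_\Lambda-(1-\lambda_t)L_0].$$
Moving every output by at most $\Delta$ moves $\mathrm{val}$ by at most $2\Delta$.

**Lemma 3.1.** *There are $N\le C_\delta$ probes, independent of the hidden widths, such that for all $u,u'\in\mathcal K(R)$ the table $O(t,s)=f_{\lambda_tu+(1-\lambda_t)u'}(x^s)$ satisfies $|\mathrm{val}(O)-B(u,u')|\le C\delta$.*

**What a DWSNet can read.** Our random inputs have four independent parts:

- $k$ *marks* in each hidden layer, each an indicator channel selecting one neuron, with repetitions allowed;
- an independent uniform *token* for each neuron, from a finite set;
- one uniform *tag* for the network, from a finite set;
- one uniform number $\zeta\in[0,1]$.

The *record* of a hidden neuron lists its layer, marks, token and bias, and its weights to and from the marked neurons in adjacent layers. In the first hidden layer it also lists the pre-activations on the probes. In the last hidden layer it also lists the outgoing weights. For $m\ge2$, weights are supplied as $d_{m-1}W_m$.

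A neuron's *view* consists of its record, the records of all marked neurons, $b_M$ and the tag. *Rounding with mesh $\theta$* replaces each real entry $t$ by $\theta\lfloor t/\theta+\zeta\rfloor$.

**Lemma 3.2.** *Suppose the real entries of all views are bounded by $B_0$. For every $\kappa>0$ and every map $\Gamma$ from rounded views to $\mathbb R^d$, there is a DWSNet whose output at any given neuron equals $\Gamma$ of its rounded view with probability at least $1-\kappa$. Given $k,B_0,\theta,\kappa,\Gamma$ and the probes, its size and coefficients do not depend on the hidden widths.*

## 4 Matching virtual activations

Activation matching labels a neuron by what it computes in its own network. We label it by what it would compute in a proposed run of the merged network. The pre-activation of the merged network is
$$\lambda\,(W_mx_{m-1}+b_m)+(1-\lambda)\,(W'_mx_{m-1}+b'_m).$$
Once a run is proposed, each bracket can be checked by one network alone. It remains to show that there are few runs to propose.

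### 4.1 Transcripts

Let $D=2+\min\{n,H\}$. The following lemma counts arrays up to the order of their rows.

**Lemma 4.1 (templates).** *Fix $J\in\mathbb N$, $B_1\ge1$ and $\delta$. There is $C'=C'(J,B_1,\delta)$ such that for each $w\le n$ there is a list of at most $D^{C'}$ arrays in $\mathbb R^{w\times J}$ with the following properties.*

1. *Each listed array has at most $C'\log D$ distinct rows.*
2. *If $\frac1w\sum_i\|Z_i\|_2^2\le B_1^2$, then after reordering the rows of $Z$, some listed array $Y$ satisfies $\frac1w\sum_i\min\{\|Z_i-Y_i\|_2,2H\}^2\le\delta^2$.*

Take $J$ to be twice the number of tests, and $B_1=C\sqrt J$. A *transcript* consists of a listed array $(Y_m,Y'_m)$ for each hidden layer, and a pair of output tables $(Y_M,Y'_M)$. The output tables come from a fixed $\delta$-net, uniform over tests, of the tables bounded by $C$. There are at most $D^{C_\delta}$ transcripts.

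At each test $(\lambda,x)$, a transcript defines *virtual activations* and an output:
$$X_0=x,\qquad X_m=\sigma(\lambda Y_m+(1-\lambda)Y'_m),\qquad O=\lambda Y_M+(1-\lambda)Y'_M .$$
Its *value* is $\mathrm{val}(O)$.

On hidden layers, let $\rho(z,z')$ be the root mean square of $\min\{|z_i-z'_i|,2H\}$. On the output layer, let $\rho$ be the Euclidean distance. A network *fits the left side* of a transcript with tolerance $\tau$ if
$$\rho(W_mX_{m-1}+b_m,\;Y_m)\le\tau\qquad\text{for all }m\in[M]\text{ and all tests.}$$
Fitting the *right side* is defined with $Y'_m$ in place of $Y_m$.

**Proposition 4.2.** *Let $v,v'\in\mathcal K(R)$.*

1. *(Soundness.) If $v$ and $v'$ fit the left and right sides of a transcript with tolerance $\tau$, then $B(v,v')$ is within $C(\tau+\delta)$ of its value.*
2. *(Completeness.) Some transcript of value at most $\mathrm{OPT}(v,v')+C\delta$ has its left side fitted by a relabeling of $v$, and its right side by a relabeling of $v'$, with tolerance $(R+1)\delta$.*

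### 4.2 Architecture

**Accepting transcripts.** Let the marks enumerate every hidden layer in uniformly random order. Each view then contains everything needed to test a fit, together with the neuron's own position. Choose the mesh so small that rounding changes each distance in the definition of a fit by at most $\delta$. This is possible because there are finitely many transcripts.

A network *accepts* a side of a transcript if some relabeling of its rounded version fits that side with tolerance $(R+2)\delta$. Fix the first such relabeling. The *label* of a neuron is the row of $(Y_m,Y'_m)$ at the position it receives.

**Selecting the best common transcript.** Number the transcripts $t=1,2,\dots$ by increasing value. A neuron's *left vector* has one coordinate for each pair (transcript, label). For each $t$ whose left side is accepted, the vector has the entry $(4n)^{-t/2}$ at the neuron's label. All other entries are zero. The *right vector* is defined in the same way.

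**Sharing the encoder.** The output has one block for each pair of tags $p<p'$. A network with tag $p$ writes its left vectors in the blocks where $p$ is the smaller tag. It writes its right vectors in the blocks where $p$ is the larger tag, and zeros elsewhere. Two networks with different tags share exactly one block, in which they take opposite sides.

## 5 Theoretical analysis

**Optimality.** The encoder above finds the best transcript that both networks accept, although neither knows which one that is.

**Theorem 5.1.** *For every $R,M,d_M$ and $\varepsilon>0$ there is a constant $A$ with the following property. For every input dimension, data distribution, loss, activation and choice of hidden widths at most $n$, there is a Deep-Align network with at most*
$$(2+\min\{n,H\})^{A}$$
*output channels that, for each pair $v,v'\in\mathcal K(R)$, is ε-optimal with probability at least $1-\varepsilon$.*

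**Tightness.** The dependence on $\min\{n,H\}$ cannot be removed. Neurons of very different magnitudes interact only weakly under merging, so each magnitude acts as an address. About $\log\min\{n,H\}$ addresses are available, enough to index a table of polynomial size.

**Theorem 5.2.** *There are absolute constants $R,c,\varepsilon_0>0$ such that the following holds. Let $\sigma=\min\{\mathrm{ReLU},H\}$, where $H\le\infty$ and $\min\{n,H\}$ is large enough. There is an architecture with three hidden layers of width at most $n$, and a one-point data set with absolute loss, for which any Siamese aligner that is $\varepsilon_0$-optimal with probability at least $0.9$ on each pair in $\mathcal K(R)$ has*
$$d\ge\min\{n,H\}^{c}.$$
*This holds for arbitrary encoders, even with shared randomness, and even on pairs with zero loss and $\mathrm{OPT}=0$.*

**One network for all widths.** Theorem 5.1 bounds the output of the encoder but not its interior. Call a network *mean-field with bound $R$* if the rows of $W_1$ have Euclidean norm at most $R$, and all entries of the biases and of $d_{m-1}W_m$, $m\ge2$, have absolute value at most $R$. Any activation from Section 2 is allowed, including ReLU.

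**Theorem 5.3.** *Fix $R,M,d_0,d_M,\varepsilon$, the activation, the data distribution and the loss. There are $n_0$ and a single Deep-Align network with the following property. For all hidden widths at least $n_0$, and each pair of mean-field networks with bound $R$, it is ε-optimal with probability at least $1-\varepsilon$. Its depth, its numbers of channels and $n_0$ are bounded in terms of $R,M,d_M,\varepsilon$ alone.*

This encoder depends on only $O(n)$ entries of each hidden-to-hidden matrix.

## 6 Conclusion

**Limitations.** These are results about expressive power. They do not show that gradient descent finds the encoders, and their constants are far too large to account for $d=128$. The encoder of Theorem 5.1 performs an exhaustive search, so its interior is very large. Theorems 5.1 and 5.2 match only up to the exponent. The lower bound uses a last hidden layer of width two, and we do not know whether it holds when all widths are equal.

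**Summary.** Separate neuron embeddings followed by one linear assignment per layer can attain the optimal loss barrier to any fixed accuracy. The embedding dimension required is independent of the width for bounded activations and polynomial in it for ReLU. For mean-field networks, one fixed aligner serves all large widths.

## A Proofs for Section 3

**Stability.** Suppose all operator norms and biases are bounded by a constant $C$, and $|x|\le1$. Induction over the layers shows that all pre-activations are bounded by another such constant. It also shows that perturbing the first pre-activation, and the later weights and biases, by at most $\Delta$ in norm moves the output by at most $C\Delta$.

**Proof of Lemma 3.1.** Let $u\in\mathcal K(R)$. In our normalization, $W_1$ has at most $r=\lceil R^2/\delta^2\rceil$ singular values above $\delta$. Let the rows of $U\in\mathbb R^{r\times d_0}$ be the corresponding right singular vectors, padded with zeros. By stability, $f_u(x)$ is within $C\delta$ of $f_u(U^\top Ux)=\varphi(Ux)$. Here $\varphi$ is $C$-Lipschitz and bounded by $C$ on the unit ball of $\mathbb R^r$. By the Arzelà–Ascoli theorem, the set of all such maps $\varphi$ has a uniform $\delta$-net of size $C_\delta$.

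Draw $N$ independent examples and fix $\varphi$ in the net. The vector-contraction inequality of Maurer (2016) states that, for $C$-Lipschitz functions $\psi_s$ and independent random signs,
$$\mathbb E\sup_U\sum_s\epsilon_s\psi_s(Ux^s)\le\sqrt2\,C\;\mathbb E\sup_U\sum_{s,j}\epsilon_{sj}(Ux^s)_j .$$
For $U$ ranging over all contractions, the right side is at most $\sqrt2\,Cr\sqrt N$. Apply this to $\psi_s=\pm\ell(\varphi(\cdot),y^s)$. By symmetrization, the largest deviation over $U$ between the empirical and population losses has expectation at most $Cr/\sqrt N$.

Sum over the net and take $N\le C_\delta$ large enough. Some sample then approximates $\mathcal L$ within $C\delta$ on all of $\mathcal K(R)$, for all widths. Finally, $\mathcal K(R)$ is convex and $\mathcal L$ is $C$-Lipschitz in $\lambda$, so restricting $\lambda$ to the grid costs $C\delta$. ∎

**Proof of Lemma 3.2.** For $|t|\le B_0$ and $e\in\{0,1\}$,
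$$te=\mathrm{ReLU}(t-B_0(1-e))-\mathrm{ReLU}(-t-B_0(1-e)).$$
Copy a mark to the incident weights, multiply in this way, and sum along rows or columns. This gives every neuron its weight to or from the marked neuron. Probe pre-activations and output weights are read by linear maps on the unpermuted indices. Multiplying records by marks, summing over the layer and broadcasting completes the views.

On a bounded interval, the floor function equals a ReLU staircase outside the $\kappa'$-neighborhoods of the integers. For each entry $t$, the number $t/\theta+\zeta$ lies in such a neighborhood with probability at most $2\kappa'$. For small $\kappa'$, a given view is therefore rounded exactly with probability at least $1-\kappa$. There are finitely many rounded views, so a ReLU MLP applied to each neuron computes $\Gamma$ exactly. No step refers to the widths. ∎

## B Proofs for Section 4

**Proof of Lemma 4.1.** Put $\eta=\delta/(B_1+3)$. We modify $Z$ in four steps and measure the cost in the truncated root-mean-square metric of the statement.

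1. Set to zero the rows of norm below $\eta$. This costs at most $\eta$.
2. Set to zero the rows of norm above $2HB_1/\eta$. They form a fraction at most $\eta^2/(2H)^2$, so this costs at most $\eta$. The step is void if $H=\infty$.
3. The remaining nonzero rows have norms between $\eta$ and $\min\{B_1\sqrt n,\,2HB_1/\eta\}$. Use a geometric grid of lengths and a finite net of directions to round them, with relative error $\eta$, to fixed nonzero vectors $z_1,\dots,z_T$. Here $1\le T\le C'\log D$. This costs at most $\eta B_1$.
4. Suppose $n_a$ rows now equal $z_a$. Put $\mu_a=n_a\|z_a\|_2^2/w$ and $j_a=\lfloor T\mu_a/\eta^2\rfloor$. Keep
$$\Big\lceil \frac{j_a\eta^2w}{T\|z_a\|_2^2}\Big\rceil\le n_a$$
of these rows and set the others to zero. Each $\mu_a$ decreases by at most $\eta^2/T$, so this costs at most $\eta$.

The total cost is at most $\delta$, and the result has at most $T+1$ distinct rows. Up to row order, it is determined by $(j_1,\dots,j_T)$. Since $\sum_a\mu_a\le4B_1^2$, these nonnegative integers sum to at most $4B_1^2T/\eta^2$. There are at most $2^{T+4B_1^2T/\eta^2}$ such vectors, which is at most $D^{C'}$ after enlarging $C'$. ∎

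**Proof of Proposition 4.2.** *Soundness.* Fix a test. Let $x_m$ be the true activations of $\lambda v+(1-\lambda)v'$, and let $e_m=|x_m-X_m|$, so that $e_0=0$. In
$$x_m=\sigma\big(\lambda(W_mx_{m-1}+b_m)+(1-\lambda)(W'_mx_{m-1}+b'_m)\big),$$
first replace $x_{m-1}$ by $X_{m-1}$. This costs at most $Re_{m-1}$. Then replace the two brackets by $Y_m$ and $Y'_m$, one at a time. Since $|\sigma(a)-\sigma(b)|\le\min\{|a-b|,2H\}$, each replacement costs at most $\tau$.

Thus $e_m\le Re_{m-1}+2\tau$. The same computation at the output layer shows that the true output is within $C\tau$ of $O$. Lemma 3.1 finishes the proof.

*Completeness.* Relabel $v'$ optimally, and let $x_m$ be the activations of the merged network. Let $Z_m$ collect the pairs
$$(W_mx_{m-1}+b_m,\;W'_mx_{m-1}+b'_m)$$
over all tests. By stability, $Z_m$ satisfies the hypothesis of Lemma 4.1. Apply that lemma in each hidden layer, relabeling both networks by the same row permutation. Choose $(Y_M,Y_M')$ within $\delta$ of $Z_M$ at every test.

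In this transcript, $|X_m-x_m|\le\delta$ at every test. Hence
$$\rho(W_mX_{m-1}+b_m,Y_m)\le R\delta+\delta,$$
and likewise on the right side. The table $O$ is within $\delta$ of the true outputs. By Lemma 3.1, its value is at most $\mathrm{OPT}+C\delta$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

Assume $\varepsilon<1$. Use the encoder of Section 4.2 with $\lceil2/\varepsilon\rceil$ tags. Implement it by Lemma 3.2 with $\kappa=\varepsilon/(4Mn)$. With probability at least $1-\varepsilon$, the tags differ and every neuron of both networks has its intended output. We work on this event. Since $B$ is symmetric, we may assume that $v$ takes the left side.

By completeness, some transcript of value at most $\mathrm{OPT}+C\delta$ is accepted by $v$ on the left and by $v'$ on the right. Let $t_*$ be the first transcript accepted in this way. Its value is also at most $\mathrm{OPT}+C\delta$.

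Within each layer of one network, all neuron vectors have the same nonzero norm. So, up to a positive factor,
$$Q_m(i,j)=\sum_{t\text{ accepted by both}}(4n)^{-t}\,\mathbf 1[\,i\text{ and }j\text{ have the same label under }t\,].$$
Under $t_*$, both networks use each label equally often, namely as often as it occurs as a row of $(Y_m,Y_m')$. A label-preserving permutation therefore exists, and it scores at least $d_m(4n)^{-t_*}$. Any other permutation scores at most
$$(d_m-1)(4n)^{-t_*}+n\sum_{t>t_*}(4n)^{-t}<d_m(4n)^{-t_*}.$$
Hence every maximizer $g$ preserves the $t_*$-labels in every layer.

Permuting positions with identical rows leaves $Y_m$, $Y'_m$ and $X_m$ unchanged, and so preserves a fit. It follows that, after a common relabeling, $v$ and $g_\#v'$ fit the two sides of $t_*$ with tolerance $(R+3)\delta$. Soundness gives $B(v,g_\#v')\le\mathrm{OPT}+C\delta$. Take $\delta=\varepsilon/C$.

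The number of output channels is at most $\lceil2/\varepsilon\rceil^2\cdot D^{C_\delta}\cdot C_\delta\log D\le D^{A}$. ∎

### C.2 Proof of Theorem 5.2

We first treat ReLU. By homogeneity we may use ordinary Euclidean and spectral norms. The dimensions are $(1,n,n,2,1)$, the only input is $x=0$, and the loss is $|f|$.

We construct a network $v_F$ for each table $F:[K]\to\{0,1\}$, and a network $v'_s$ for each $s\in[K]$, where $K=n^{\Omega(1)}$. Every good alignment of $v_F$ with $v_s'$ will reveal $F(s)$ in the last hidden layer.

**Assignment testers.** We use the following theorem (Dinur, 2007, Section 9), with each constraint written as a bounded number of clauses.

> There are absolute constants $k\ge2$ and $c_1>0$ with the following property. For every satisfiable Boolean circuit there is a CNF formula of polynomial size, in the circuit's inputs and auxiliary variables, with at most $k$ literals per clause. Every accepted input extends to a satisfying assignment. If an input has relative Hamming distance at least $\Delta$ from all accepted inputs, then every extension violates at least a fraction $c_1\Delta$ of the clauses.

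**Two formulas.** By the Gilbert–Varshamov bound, there are $K+2$ binary words $E(1),\dots,E(K+2)$ of length $r=O(\log K)$ with pairwise distance at least $r/4$. Set $F(K+1)=0$ and $F(K+2)=1$. For $b\in\{0,1\}$, a circuit of size $O(rK)$ accepts exactly the words $E(s)$ with $F(s)=b$.

Apply the tester to this circuit on auxiliary variables $\hat w\in\{0,1\}^r$, and give its clauses equal weights totalling $1/2$. Add $2r$ clauses, each of weight $1/(4r)$, expressing $\hat w_t=w_t$ for input variables $w\in\{0,1\}^r$. Call the result $\phi_b$, and write $\mu_\chi$ for the weight of clause $\chi$. The two formulas have disjoint auxiliary variables.

Put $w=E(s)$. If $F(s)=b$, then $\phi_b$ is satisfiable. Otherwise, every $\hat w$ either differs from $w$ in at least $r/8$ places or is $1/8$-far from every accepted word. So every assignment violates weight at least $c_0=\min\{1/32,\,c_1/16\}$.

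Let $P=\lfloor n/4\rfloor$. All sizes so far, and also $100^{2r}$, are $K^{O(1)}$. Choose $K=\lfloor n^{c_2}\rfloor$ with $c_2>0$ so small that, for large $n$, we have $P\ge16r\cdot100^{2r}$ and both formulas have size $o(P)$, uniformly in $F$.

**The network $v'_s$.** Its output weights are $(1,0)$. Its only other nonzero parameters are first-layer biases. Number the input literals $w_t,\neg w_t$ by $a=1,\dots,2r$. The first layer contains:

- for each $a$, a group of $n_a=100^a$ neurons, with bias $1/\sqrt{rn_a}$ if literal $a$ is true in $E(s)$ and bias zero otherwise;
- a pool of $P$ neurons with bias $1/\sqrt P$;
- $P$ neurons with a common bias in $[0,1/\sqrt P]$, chosen so that all biases sum to $2\sqrt P$;
- the remaining neurons, at least $P$ of them, with bias zero.

The choice in the third item is possible because the groups contribute at most $\sqrt{r\,100^{2r}}\le\sqrt P/4$ to the sum. The bias vector has norm at most $\sqrt3$.

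**The network $v_F$.** Only $W_2$ and $W_3$ are nonzero. In the first layer, reserve disjoint groups $I_a$ of size $n_a$ for the input literals. For each auxiliary variable $z$, reserve a further group $I_z$ of size $n_z=\lceil\nu_zP/(4k)\rceil$, where $\nu_z$ is the total weight of the clauses containing $z$. Since $\sum_z\nu_z\le2k$, we have $\sum_zn_z\le P$.

For $h\in\mathbb R^n$, define the linear forms
$$e=\frac1{2\sqrt P}\sum_ih_i,\qquad p_a=\sqrt{\frac r{n_a}}\sum_{i\in I_a}h_i,\qquad p_z=\frac{\sqrt P}{n_z}\sum_{i\in I_z}h_i,\qquad p_{\neg z}=e-p_z .$$
Thus every literal $l$ has a *level* $p_l$. Define
$$\iota(p)=|p|+|p-e|-|p-e/2|-|e|/2,$$
$$\Phi_\chi=\mathrm{ReLU}\Big(e-\sum_{l\in\chi}p_l\Big)+\sum_{l\in\chi}\iota(p_l),\qquad \Phi_b=\sum_{\chi\in\phi_b}\mu_\chi\Phi_\chi .$$
When $e=1$, $\iota(p)$ is the distance from $p$ to $\{0,1\}$.

Each $\Phi_\chi$ is a combination of $O(1)$ ReLUs of linear forms in $e$ and the levels of $\chi$, with bounded coefficients. Give each such ReLU a second-layer neuron, with its incoming weights scaled by $\sqrt{\mu_\chi}$. Use outgoing weights of order $\sqrt{\mu_\chi}$ so that the two third-layer pre-activations are $\Phi_0(h)$ and $\Phi_1(h)$. Then $\|W_3\|=O(1)$.

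The clauses containing a given input literal have total weight $1/(2r)$. By Cauchy–Schwarz,
$$\sum_z\nu_zp_z^2\le4k\|h\|_2^2,\qquad \sum_a\frac{p_a^2}{2r}\le\frac12\|h\|_2^2,\qquad e^2=O(\|h\|_2^2).$$
Hence $\|W_2\|=O(1)$. All our networks lie in $\mathcal K(R)$ for an absolute constant $R$.

**The barrier.** Fix an alignment. Let $h$ be the permuted first-layer bias of $v'_s$, so that $e=1$. Let $b$ index the third-layer neuron of $v_F$ matched to the first third-layer neuron of $v_s'$. The merged network outputs $\lambda^2(1-\lambda)^2\,\Phi_b(h)$. Both endpoints have zero loss, and the barrier is $\Phi_b(h)/16$.

Suppose $b=F(s)$, and take a satisfying assignment of $\phi_b$. Match each $I_a$ to group $a$ of $v_s'$. Match each $I_z$ to pool neurons if $z$ is true, and to zero neurons otherwise. Every level in $\phi_b$ then equals the truth value of its literal, so $\Phi_b=0$. Thus $\mathrm{OPT}=0$.

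Suppose $b\ne F(s)$, and let the other permutations be arbitrary. Let $a$ be a false input literal. At most $\min\{n_a,n_{a'}\}$ neurons of group $a'$ are matched into $I_a$, and all biases outside the groups are at most $1/\sqrt P$. Hence
$$p_a\le\sum_{a'\ne a}10^{-|a-a'|}+\sqrt{\frac{rn_a}P}\le\frac29+\frac14<\frac12 .$$
Assign each auxiliary variable $z$ the value in $\{0,1\}$ nearest to $p_z$. In a clause violated by this assignment and $w=E(s)$, every level is at most $1/2$. Then $\iota(p_l)\ge p_l$ for all its literals, so $\Phi_\chi\ge1$. All other $\Phi_\chi$ are nonnegative. The barrier is therefore at least $c_0/16$. Put $\varepsilon_0=c_0/32$.

**Counting.** The assignment in a layer of width two is decided by the sign of $\langle\alpha_F,\beta_s\rangle$. Here $\alpha_F,\beta_s\in\mathbb R^d$ are the differences of the two neuron vectors of $v_F$ and of $v'_s$. When the aligner succeeds, this product is positive if $F(s)=0$ and negative if $F(s)=1$.

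Fix the randomness so that the aligner succeeds on at least 90% of the pairs $(F,s)$. At least half of all tables $F$ are then within Hamming distance $K/5$ of a pattern $(\mathbf 1[\langle\alpha,\beta_s\rangle<0])_{s\in[K]}$.

Homogeneous halfspaces in $\mathbb R^d$ have VC dimension $d$. If $d\le K/25$, Sauer's lemma bounds the number of patterns by $2^{0.25K}$. Each pattern is within distance $K/5$ of at most $2^{0.73K}$ tables. This gives $2^{K-1}\le2^{0.98K}$, which is false for large $K$. Hence $d>K/25=n^{\Omega(1)}$.

**Finite $H$.** Use the same construction with width $n'=\lfloor\min\{n,H\}\rfloor$. In the normalization of Section 2, every pre-activation of every merged network is $O(\sqrt{n'})$. This is below $H$ when $n'$ is large, so the clipping is never active. ∎

### C.3 Proof of Theorem 5.3

Mean-field networks lie in $\mathcal K(R\sqrt{d_M})$, so Lemma 3.1 applies. The real entries of their views are bounded by $C$. Use mesh $\delta$ and $\lceil1/\delta\rceil$ tags. In each hidden layer use $k+q$ independent uniform marks, where $k=\lceil\delta^{-4}\rceil$ and $q$ is chosen below.

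**Step 1: classes.** The *class* of a neuron consists of the rounded real entries of its record, omitting the weights to and from the last $q$ marks. The number $T$ of possible classes does not depend on $q$ or on the widths.

Consider a hidden-to-hidden matrix $W=V/w'$ of size $w\times w'$. Let $V_{j_1},\dots,V_{j_k}$ be its first $k$ marked columns, and put
$$S=\frac{VV^\top}{ww'},\qquad \hat S=\frac1k\sum_{t\le k}\frac{V_{j_t}V_{j_t}^\top}{w}.$$
The summands are independent, have mean $S$, and have Frobenius norm at most $R^2$. So $\mathbb E\|S-\hat S\|_F\le R^2/\sqrt k$.

Let $\Pi$ be the projection that averages over row classes. Each of these $k$ columns varies by at most $\delta$ within a class. Therefore
$$\|(I-\Pi)W\|^2=\|(I-\Pi)S(I-\Pi)\|_2\le\delta^2+\|S-\hat S\|_F .$$
The same argument applies to the projection $\Pi'$ that averages over column classes. Hence $\mathbb E\|W-\Pi W\Pi'\|\le C\delta$.

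**Step 2: fingerprints.** The *fingerprint* of a network consists of its tag, the rounded $b_M$, and the rounded real entries in the records of all marked neurons. It ranges over a finite set and is part of every view.

Use the last $q$ marks to estimate the class proportions $p_m$ by their empirical values $\hat p_m$. Estimate the mean weight between two classes by the mean rounded weight between the marks in those classes, or by zero if there are none. These estimates are functions of the fingerprint.

Condition on the first $k$ marks and on $\zeta$. The normalized counts and normalized block sums behind these estimates are unbiased for their rounded population versions. Their variances are at most $C/q$, uniformly in the widths. Classes of proportion below $\delta^2/T$ have total proportion at most $\delta^2$, and so contribute at most $C\delta$ to any operator norm error. Thus, for $q$ large in terms of $T$ and $\delta$, we have $\mathbb E\|\hat p_m-p_m\|_1\le\delta$, and the estimated block matrix is at expected distance at most $C\delta$ from $\Pi W\Pi'$.

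Let $\bar v$ be the *step network* with these block matrices, and with rounded biases, probe pre-activations and output weights. Define $\bar v'$ in the same way. By stability and Lemma 3.1, replacing $B(v,g_\#v')$ by the value of the merged step networks causes an error whose maximum over $g$ has expectation at most $C\delta$.

**Step 3: couplings.** For each hidden layer, let $\gamma_m$ be a probability distribution on pairs of classes. Run the merged step networks with one unit per pair of classes, replacing averages over layer $m$ by averages under $\gamma_m$. Call the resulting value $\mathrm{val}(\gamma)$. It depends only on $\gamma$ and the two fingerprints.

All parameters and activations are bounded by $C$. By induction over the layers, $\mathrm{val}$ is $C$-Lipschitz for the norm $\sum_m\|\gamma_m\|_1$. The value of an alignment $g$ of the step networks is $\mathrm{val}(\gamma^g)$, where $\gamma_m^g$ is the distribution of matched class pairs.

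For each unordered pair of fingerprints with different tags, fix a minimizer $\gamma^*$ of $\mathrm{val}$ among the couplings of $\hat p_m$ and $\hat p'_m$. The marginals of any $\gamma^g_m$ can be corrected to $\hat p_m,\hat p_m'$ at an $\ell_1$ cost of $\|p_m-\hat p_m\|_1+\|p'_m-\hat p'_m\|_1$. Hence
$$\mathrm{val}(\gamma^*)\le\min_g\mathrm{val}(\gamma^g)+C\sum_m\big(\|p_m-\hat p_m\|_1+\|p'_m-\hat p'_m\|_1\big).$$

**Step 4: the encoder.** The output has one block for each such pair of fingerprints. In every block involving its network's fingerprint, a neuron writes the indicator vector of a pair of classes, its *label*. Its own side of the label is its class. The other side is drawn, using its token, from the conditional distribution under $\gamma_m^*$, and is arbitrary if that distribution is undefined. A large enough finite token set reproduces every conditional distribution within $\delta$ in $\ell_1$.

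Condition on the tags being different. The networks then share exactly one block. After normalization,
$$Q_m(i,j)=\omega\,\mathbf 1[\,i\text{ and }j\text{ have the same label}\,],$$
where $\omega>0$ is a constant independent of the widths. Tokens are independent, so each network's label histogram is at expected $\ell_1$ distance at most $C\delta+T/\sqrt{d_m}$ from $\gamma^*_m$. Take $n_0=\lceil T^2/\delta^2\rceil$. Some permutation then matches equal labels on all but an expected fraction $C\delta$ of the neurons.

Implement this encoder by Lemma 3.2 with $\kappa=\omega\delta$. Suppose $\varphi d_m$ neurons in layer $m$ of the two networks have an incorrect output. Then the score of any permutation changes by at most $2\varphi d_m$. So every maximizer loses at most a further fraction $4\varphi/\omega$ of equal-label matches, and $\mathbb E\varphi\le2\omega\delta$.

A matched pair with a common label has exactly the classes named in that label. Hence the largest distance from $\gamma^g$ to $\gamma^*$, over all maximizers $g$, has expectation at most $C\delta$. By Steps 2 and 3, the largest excess barrier of a maximizer has expectation at most $C\delta$.

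The tags coincide with probability at most $\delta$. Taking $\delta=\varepsilon^2/C$ and applying Markov's inequality gives ε-optimality with probability at least $1-\varepsilon$. The parameters $k,T,q,\omega,\kappa$, the token set and the map $\Gamma$ were all chosen without reference to the widths. By Lemma 3.2, so was the DWSNet. ∎
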